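\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\lf}{\ell_{\nabla f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}

\title{A Short Proof of the Complexity of Riemannian Smoothing\\ Gradient Type Algorithms on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Wu, Hu and Deng showed that the Riemannian smoothing gradient method reaches a generalized $\epsilon$-stationary point of a nonsmooth composite problem on a compact submanifold within $\mathcal{O}(\epsilon^{-3})$ iterations. We give a short, self-contained proof for the same algorithm, with constants at least as good. The proof does not differentiate the Moreau envelope. It uses one explicit function, which is monotone in the smoothing parameter because $2ab\le a^2+b^2$, and evaluates it at one test point. Weak convexity of the nonsmooth term turns out to be unnecessary. The same inequality gives the $\mathcal{O}(\epsilon^{-5})$ bound for the stochastic method.
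\end{abstract}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{prob}
\min_{x\in\M}\ \varphi(x):=f(x)+h(\A x),
\end{equation}
in which $\M\subset\R^n$ is a compact embedded submanifold, $f$ is smooth, $\A:\R^n\to\R^m$ is linear, and $h$ is Lipschitz continuous with a computable proximal map. Sparse principal component analysis is a typical instance, with $\M$ a Stiefel manifold and $h$ a multiple of the $\ell_1$ norm.

Peng, Wu, Hu and Deng \cite{PWHD} studied the method that, at iteration $k$, replaces $h$ by its Moreau envelope with parameter proportional to $k^{-1/3}$ and takes one Riemannian gradient step. Their main theorem says that, for weakly convex $h$ and surjective $\A$, the method finds a generalized $\epsilon$-stationary point in $\mathcal{O}(\epsilon^{-3})$ iterations \cite[Theorem 4]{PWHD}. They also give explicit rates and a version for arbitrary $\A$ \cite[Theorem 2 and Proposition 3]{PWHD}, and an $\mathcal{O}(\epsilon^{-5})$ bound for stochastic gradients \cite[Theorem 6]{PWHD}. We derive all four statements from one elementary inequality.

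\subsection{Related works}

\subsubsection{Smoothing techniques in Euclidean space}
Decreasing smoothing parameters were used for convex problems in \cite{BH,OAS}. B\"ohm and Wright \cite{BW} treated weakly convex $h$ and obtained the $\mathcal{O}(\epsilon^{-3})$ bound. Their proof has two inputs about the envelope. One is a quoted theorem that it is differentiable with Lipschitz gradient \cite[Lemma 3.1]{BW}. The other compares envelopes with different parameters \cite[Lemma 4.1]{BW}. The comparison puts an error term in every descent step, which is controlled by bounding the ratio of consecutive parameters. The Lipschitz gradient of the envelope remains an input to recent analyses such as \cite{SMW,XLP}.

Liu, Pong and Takeda \cite{LPT} avoid weak convexity by treating the envelope as a difference of convex functions. This amounts to freezing the proximal point while $x$ moves, a device that we also use. The closest argument to ours is that of Zhang, Marumo, Pong and Takeda \cite{ZMPT}, who use this device to obtain an $\mathcal{O}(\epsilon^{-3})$ bound for Lipschitz $h$. Their algorithm is a different one, with proximal steps, backtracking and a lagged parameter. Their basic inequality \cite[Lemma 3.2]{ZMPT} contains an error term for the change of parameter.

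\subsubsection{Computational complexity on manifolds}
The proof in \cite{PWHD} combines the two inputs from \cite{BW} with the pullback estimate of Boumal, Absil and Cartis \cite{BAC}. It then bounds sums of $k^{-1/3}$ and $k^{-1}$ by integrals, and repeats this argument on dyadic epochs. Beck and Rosset \cite{BR} independently obtained the same order for convex $h$. Kume and Yamada \cite{KY} obtained it for weakly convex $h$ with a method that works through a parametrization of $\M$.

For convex $h$, other algorithms have better bounds. Recursive momentum gives $\mathcal{O}(\epsilon^{-3})$ in the stochastic setting under an average smoothness condition \cite{DPW}, and a Riemannian ADMM gives $\mathcal{O}(\epsilon^{-2})$ in the deterministic setting when $\A$ is the identity \cite{SDH}. These results do not concern the iterates of \cite{PWHD}.

\subsection{Main contributions}
Our contribution is the proof. We work with the explicit function
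\begin{equation}\label{psi}
\Psi_\mu(x,v):=f(x)+h(\A x-\mu v)+\frac{\mu}{2}\left(\|v\|^2+\ell_h^2\right),\qquad \mu\ge0,
\end{equation}
where $\ell_h$ is the Lipschitz constant of $h$. An iteration changes $x$, lowers $\mu$ and minimizes over $v$. None of these moves increases $\Psi$, provided the first is made with $\A x-\mu v$ held fixed. The smoothing method is thus an exact descent method for $\Psi$.

As a result, we need no regularity theorem for the envelope or the proximal map, no weak convexity, no error terms and no bound on $\mu_k/\mu_{k+1}$. One count of the indices in $(K/2,K]$ then replaces the integral estimates and the separate analysis of epochs. The entire proof of the main theorem consists of Lemmas \ref{lem:mono}--\ref{lem:step} and the paragraph following Theorem \ref{thm:main}. Its only outside ingredient is the quadratic upper bound for the smooth function $f$.

Several ideas are borrowed, in addition to the frozen proximal point. Minimizing \eqref{psi} over $v$ is the Hopf--Lax formula \cite[Section 3.3]{Evans} written in the velocity variable, and the shift $\mu\ell_h^2/2$ is familiar from convex smoothing \cite{BH,OAS}. The point $\hat x$ in Lemma \ref{lem:stat} comes from \cite{BW}, and the last two lines of the proof of Lemma \ref{lem:step} are the calculation of \cite{BAC}. Summing a descent inequality and keeping the later half of the iterates is standard; see, for example, \cite{BW,DPW}.

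\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\A^*$ and $\|\A\|$ for the adjoint and the operator norm of $\A$. If $\A$ is surjective, then $\A^\dagger:=\A^*(\A\A^*)^{-1}$ is a right inverse of norm $1/\sigma_{\min}(\A)$, and we put $\kappa:=\ell_h/\sigma_{\min}(\A)$.

\section{Preliminaries}

\subsection{Riemannian optimization}
For $x\in\M$, let $\Pj_x$ be the orthogonal projection onto the tangent space $T_x\M$. Steps are taken with a retraction $\Ret_x:T_x\M\to\M$, about which we use only \eqref{retr} below. The following assumption is in force throughout. It is Assumption 1 of \cite{PWHD} with weak convexity omitted.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[\textbf{A:}] $\M$ is a compact embedded submanifold of $\R^n$.
\item[\textbf{B:}] $f:\R^n\to\R$ has an $\lf$-Lipschitz gradient, and $h:\R^m\to\R$ is $\ell_h$-Lipschitz.
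\item[\textbf{C:}] There are $\alpha,\beta>0$ such that every $x\in\M$ and $\eta\in T_x\M$ satisfy
\begin{equation}\label{retr}
\|\Ret_x(\eta)-x\|\le\alpha\|\eta\|,\qquad \|\Ret_x(\eta)-x-\eta\|\le\beta\|\eta\|^2 .
\end{equation}
\end{itemize}
\end{assumption}

\subsection{Subdifferential and Moreau envelope}
We write $v\in\partial h(z)$ if $h(z+e)\ge h(z)+\langle v,e\rangle+o(\|e\|)$ as $e\to0$. This is the Fr\'echet subdifferential. The limiting subdifferential used in \cite{PWHD} contains it, so our bounds hold for that notion too.

For $\mu>0$, the Moreau envelope is $h_\mu(y):=\min_z\{h(z)+\|z-y\|^2/(2\mu)\}$, and $\prox_{\mu h}(y)$ is the set of minimizers. This set is nonempty because $h$ is continuous and $|h|$ grows at most linearly. The substitution $z=\A x-\mu v$ shows that
\begin{equation}\label{env}
\min_v\Psi_\mu(x,v)=f(x)+h_\mu(\A x)+\tfrac12\mu\ell_h^2,
\end{equation}
and that $v$ is a minimizer exactly when $\A x-\mu v\in\prox_{\mu h}(\A x)$. The reason for preferring the variable $v$ to $z$ is the following.

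\begin{lemma}\label{lem:mono}
If $0\le\nu\le\mu$, then $\Psi_\nu(x,v)\le\Psi_\mu(x,v)$ for all $x$ and $v$.
\end{lemma}

\begin{proof}
$h(\A x-\nu v)-h(\A x-\mu v)\le(\mu-\nu)\,\ell_h\|v\|\le\frac{\mu-\nu}{2}\left(\|v\|^2+\ell_h^2\right)$.
\end{proof}

Taking $\nu=0$ for the lower bound and $v=0$ for the upper bound, we get
\begin{equation}\label{sandwich}
\varphi(x)\le\min_v\Psi_\mu(x,v)\le\varphi(x)+\tfrac12\mu\ell_h^2 .
\end{equation}

\section{Stationary points}

We use the stationarity notion of \cite{PWHD}. For $x\in\M$ and $y\in\R^n$, set
\[
r(x,y):=\dist\big(0,\ \Pj_x(\nabla f(y)+\A^*\partial h(\A y))\big).
\]

\begin{definition}
A point $y\in\R^n$ is \emph{generalized $\epsilon$-stationary} for \eqref{prob} if some $x\in\M$ satisfies $r(x,y)\le\epsilon$ and $\|x-y\|\le\epsilon$.
\end{definition}

\begin{lemma}\label{lem:stat}
Let $x\in\M$ and $\mu>0$. Let $v$ minimize $\Psi_\mu(x,\cdot)$, and put $z=\A x-\mu v$ and $g=\Pj_x(\nabla f(x)+\A^*v)$. Then $v\in\partial h(z)$ and $\|v\|\le\ell_h$. If $\A$ is surjective, then $\hat x:=x-\A^\dagger(\A x-z)$ satisfies
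\begin{equation}\label{lift}
\|x-\hat x\|\le\kappa\mu,\qquad r(x,\hat x)\le\|g\|+\lf\|x-\hat x\| .
\end{equation}
\end{lemma}

\begin{proof}
For any $e\in\R^m$, the inequality $\Psi_\mu(x,v-e/\mu)\ge\Psi_\mu(x,v)$ reads
\[
h(z+e)\ge h(z)+\langle v,e\rangle-\|e\|^2/(2\mu).
\]
Hence $v\in\partial h(z)$. Taking $e=tv$, dividing by $t$ and letting $t\downarrow0$ gives $\ell_h\|v\|\ge\|v\|^2$. Finally, $x-\hat x=\mu\A^\dagger v$ gives the first bound in \eqref{lift}. Since $\A\hat x=z$, we have $r(x,\hat x)\le\|\Pj_x(\nabla f(\hat x)+\A^*v)\|$, which gives the second.
\end{proof}

\section{Riemannian smoothing framework}

Fix parameters $\mu_1\ge\mu_2\ge\cdots>0$. At an iterate $x^k\in\M$, choose any $z^k\in\prox_{\mu_kh}(\A x^k)$ and define
\begin{equation}\label{defs}
v^k:=\frac{\A x^k-z^k}{\mu_k},\qquad g^k:=\Pj_{x^k}\big(\nabla f(x^k)+\A^*v^k\big),\qquad V_k:=\Psi_{\mu_k}(x^k,v^k).
\end{equation}
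Thus $v^k$ minimizes $\Psi_{\mu_k}(x^k,\cdot)$. For surjective $\A$, let $\hat x^k:=x^k-\A^\dagger(\A x^k-z^k)$. As in \cite{PWHD}, put
\[
F_k(x):=f(x)+h_{\mu_k}(\A x),\qquad \ell_k:=\alpha^2\lf+\alpha^2\|\A\|^2\mu_k^{-1}+2G\beta .
\]
Here $G>0$ is any upper bound for $\|\nabla f(x)+\A^*v\|$ over all $x\in\M$, all $k$ and all minimizers $v$ of $\Psi_{\mu_k}(x,\cdot)$. By Lemma \ref{lem:stat}, any positive $G\ge\max_\M\|\nabla f\|+\|\A\|\ell_h$ will do.

\begin{lemma}\label{lem:step}
If $x^{k+1}=\Ret_{x^k}(\eta)$ with $\eta\in T_{x^k}\M$, then
\begin{equation}\label{step}
V_{k+1}\le V_k+\langle g^k,\eta\rangle+\frac{\ell_k}{2}\|\eta\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=x^{k+1}-x^k$ and $p=\nabla f(x^k)+\A^*v^k$. Take the test point $w=v^k+\A d/\mu_k$. It leaves the argument of $h$ unchanged, since $\A x^{k+1}-\mu_kw=z^k$. By the minimality of $v^{k+1}$, Lemma \ref{lem:mono} and the smoothness of $f$,
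\begin{align*}
V_{k+1}\le\Psi_{\mu_{k+1}}(x^{k+1},w)&\le\Psi_{\mu_k}(x^{k+1},w)\\
&=V_k+f(x^k+d)-f(x^k)+\langle v^k,\A d\rangle+\frac{\|\A d\|^2}{2\mu_k}\\
&\le V_k+\langle p,d\rangle+\frac12\Big(\lf+\frac{\|\A\|^2}{\mu_k}\Big)\|d\|^2 .
\end{align*}
Since $\eta$ is tangent, $\langle p,\eta\rangle=\langle g^k,\eta\rangle$. So \eqref{retr} gives $\langle p,d\rangle\le\langle g^k,\eta\rangle+G\beta\|\eta\|^2$ and $\|d\|\le\alpha\|\eta\|$, and \eqref{step} follows.
\end{proof}

\subsection{Riemannian smoothing gradient method}

\begin{algorithm}\label{alg:det}
Choose $x^1\in\M$ and $\mu_1>0$. For $k=1,2,\dots$, set
\[
\mu_k=\mu_1k^{-1/3},\qquad x^{k+1}=\Ret_{x^k}(-g^k/\ell_k).
\]
\end{algorithm}

When $h$ is $\rho$-weakly convex and $\mu_1=(2\rho)^{-1}$, this is Algorithm 1 of \cite{PWHD}: the direction denoted there by $\grad F_k(x^k)$ is computed by the formula for $g^k$ in \eqref{defs}.

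\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\{x^k\}$ be generated by Algorithm \ref{alg:det}. Then $F^*:=\lim_kF_k(x^k)$ exists and is at least $\min_\M\varphi$. Put $D:=F_1(x^1)-F^*+\frac12\mu_1\ell_h^2$. Given an integer $K\ge1$, let $j$ minimize $\|g^k\|$ over $K/2<k\le K$. Then
\begin{equation}\label{main1}
\begin{aligned}
\dist\big(0,\Pj_{x^j}(\nabla f(x^j)+\A^*\partial h(z^j))\big)\le\|g^j\|&\le2\sqrt{\ell_1D}\;K^{-1/3},\\
\|\A x^j-z^j\|&\le2^{1/3}\mu_1\ell_h\,K^{-1/3}.
\end{aligned}
\end{equation}
If $\A$ is surjective, then also
\begin{equation}\label{main2}
r(x^j,\hat x^j)\le\big(2\sqrt{\ell_1D}+2^{1/3}\lf\kappa\mu_1\big)K^{-1/3},\qquad
\|x^j-\hat x^j\|\le2^{1/3}\kappa\mu_1K^{-1/3}.
\end{equation}
In particular, $\hat x^j$ is generalized $\epsilon$-stationary as soon as
\[
K\ge\max\big\{2\sqrt{\ell_1D}+2^{1/3}\lf\kappa\mu_1,\ 2^{1/3}\kappa\mu_1\big\}^3\,\epsilon^{-3}.
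\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:step} with $\eta=-g^k/\ell_k$ gives $V_{k+1}\le V_k-\|g^k\|^2/(2\ell_k)$. So $V_k$ is nonincreasing, and by \eqref{sandwich} its limit is at least $\min_\M\varphi$. By \eqref{env}, $V_k=F_k(x^k)+\frac12\mu_k\ell_h^2$, so this limit is $F^*$ and $V_1-F^*=D$. There are at least $K/2$ integers $k$ in $(K/2,K]$, and each has $\ell_k\le\ell_1K^{1/3}$. Therefore
\[
\frac K2\cdot\frac{\|g^j\|^2}{2\ell_1K^{1/3}}\ \le\sum_{K/2<k\le K}(V_k-V_{k+1})\ \le\ D,
\]
which is the bound on $\|g^j\|$. The other bounds follow from Lemma \ref{lem:stat} and $\mu_j\le2^{1/3}\mu_1K^{-1/3}$.
\end{proof}

\begin{remark}
The proof does not use smoothness of the envelope even implicitly. It applies to $h(y)=-|y|$ on $\R$, whose envelope $h_\mu(y)=-|y|-\mu/2$ is not differentiable at $0$ for any $\mu>0$.
\end{remark}

\subsection{Explicit constants and the method with epochs}

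Nothing further is needed for the $\mathcal{O}(\epsilon^{-3})$ bound. Here we only check that Theorem \ref{thm:main} contains the deterministic statements of \cite{PWHD} in their original form. Let $\mu_1=(2\rho)^{-1}$. In our notation, the constants of \cite[Theorem 2]{PWHD} are
\[
\omega_1=\ell_1,\qquad\omega_2=D+\tfrac12\mu_1\ell_h^2\ge D,\qquad
\omega_3=\frac{(\lf\kappa\mu_1)^2}{\alpha^2\|\A\|^2/\mu_1}\ge\frac{(\lf\kappa\mu_1)^2}{\omega_1}.
\]
Thus \eqref{main1} gives the rate $2\sqrt{\omega_1\omega_2}\,K^{-1/3}$ of that theorem. For surjective $\A$, \eqref{main2} and $(a+b)^2\le2a^2+2b^2$ give
\[
r(x^j,\hat x^j)\le2\sqrt{\omega_1\omega_3+2\omega_1\omega_2}\;K^{-1/3}.
\]
This is the second rate of that theorem, with the factor $\ln(3K)>1$ on $\omega_1\omega_3$ removed. Its remaining bounds, $\|\A x^k-z^k\|\le\mu_k\ell_h$ and $\|x^k-\hat x^k\|\le\kappa\mu_k$ for every $k$, are in Lemma \ref{lem:stat}.

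The method with epochs \cite[Algorithm 2]{PWHD} generates the same sequence and adds a stopping test. Proposition 3 and Theorem 4 of \cite{PWHD} assert that the two residuals in \eqref{main1}, respectively \eqref{main2}, are both at most $\epsilon$ at one index of order $\epsilon^{-3}$. The index $j$ has this property.

The stopping test also succeeds by that index. In epoch $l$, it checks $\|g^k\|\le\epsilon$ and $\|\A x^k-z^k\|\le\epsilon$ at each $k\in(2^l,2^{l+1}]$ for which $\|g^k\|$ is the smallest so far in the epoch. The index $j$ for $K=2^{l+1}$ is such a $k$. By \eqref{main1}, the test is passed no later than the first epoch with
\[
2^{l+1}\ge\max\big\{8(\ell_1D)^{3/2},\ 2(\mu_1\ell_h)^3\big\}\,\epsilon^{-3}.
\]
For the variant that checks $\|x^k-\hat x^k\|\le\epsilon$, replace $\mu_1\ell_h$ by $\mu_1\kappa$. If that variant is run with tolerance $\epsilon/(1+\lf)$, then \eqref{lift} shows that $\hat x^k$ is generalized $\epsilon$-stationary at the stopping index itself.

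\subsection{Riemannian smoothing stochastic gradient method}

Lemma \ref{lem:step} holds for every tangent vector $\eta$, so it applies equally to random steps. In this subsection $\A$ is surjective, and we set
\[
\lambda:=\alpha^2\|\A\|^2/\mu_1,\qquad \omega:=2\lambda^3/\ell_1,\qquad\theta:=1-(\lambda/\ell_1)^3 .
\]
Since $0<\lambda<\ell_1$, both $\omega$ and $\theta$ are positive.

\begin{assumption}\label{ass:sto}
The samples $\xi_1,\xi_2,\dots$ are independent copies of a random variable $\xi$. For all $x\in\M$, we have $\E[\nabla f(x,\xi)]=\nabla f(x)$ and $\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

If the proximal point is not unique, we take $z^k$ to be a measurable function of $x^k$.

\begin{algorithm}\label{alg:sto}
Choose $x^1\in\M$ and $\mu_1>0$. For $k=1,2,\dots$, set $\mu_k=\mu_1k^{-1/5}$, $\gamma_k=\omega/\ell_k^3$ and
\[
x^{k+1}=\Ret_{x^k}(-\gamma_k\tilde g^k),\qquad\tilde g^k:=\Pj_{x^k}\big(\nabla f(x^k,\xi_k)+\A^*v^k\big).
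\]
For a given integer $K\ge1$, draw $J\in\{K,\dots,2K-1\}$ independently of the samples, with probabilities proportional to $q_k:=2\gamma_k-\ell_k\gamma_k^2$.
\end{algorithm}

With $\mu_1=(2\rho)^{-1}$ and $K=2^l$, this is Algorithm 4 of \cite{PWHD} with the step sizes used there, and $J$ is the index drawn in epoch $l$. The sampling rule is that of Ghadimi and Lan \cite{GL}.

\begin{theorem}\label{thm:sto}
Let Assumptions \ref{ass} and \ref{ass:sto} hold, with $\A$ surjective. Put
\[
\Delta:=\max_\M\varphi-\min_\M\varphi+\tfrac12\mu_1\ell_h^2,\qquad
C:=\left(\frac{\ell_1^3\,(2\Delta+\sigma^2\omega^2\lambda^{-5})}{\theta\omega}\right)^{1/2}.
\]
Then, for every $K\ge1$, Algorithm \ref{alg:sto} satisfies
\[
\E\,r(x^J,\hat x^J)\le(C+\lf\kappa\mu_1)K^{-1/5},\qquad\|x^J-\hat x^J\|\le\kappa\mu_1K^{-1/5}.
\]
The same bounds hold for some deterministic index in $[K,2K)$. In particular, both quantities are at most $\epsilon$ within $\mathcal{O}(\epsilon^{-5})$ iterations.
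\end{theorem}

\begin{proof}
All sums below run over the $K$ indices $K\le k<2K$. We have $\lambda k^{1/5}\le\ell_k\le\ell_1k^{1/5}$ and $\ell_k\gamma_k\le\omega/\ell_1^2=2(1-\theta)$. For these indices, it follows that
\begin{equation}\label{weights}
\ell_k\gamma_k^2\le\frac{\omega^2}{\lambda^5K},\qquad
q_k\ge2\theta\gamma_k\ge\frac{2\theta\omega}{\ell_1^3(2K)^{3/5}}\ge\frac{\theta\omega}{\ell_1^3K^{3/5}}>0 .
\end{equation}
Given $\xi_1,\dots,\xi_{k-1}$, the vector $\tilde g^k$ has mean $g^k$ and second moment at most $\|g^k\|^2+\sigma^2$. By \eqref{sandwich}, all the $V_k$ lie in one fixed interval of length $\Delta$. Taking expectations in Lemma \ref{lem:step} with $\eta=-\gamma_k\tilde g^k$ gives
\[
q_k\,\E\|g^k\|^2\le2\,\E[V_k-V_{k+1}]+\sigma^2\ell_k\gamma_k^2 .
\]
Summing and using \eqref{weights}, we obtain
\[
\E\|g^J\|^2=\frac{\sum q_k\,\E\|g^k\|^2}{\sum q_k}
\le\frac{2\Delta+\sigma^2\omega^2\lambda^{-5}}{\theta\omega\ell_1^{-3}K^{2/5}}=C^2K^{-2/5}.
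\]
Jensen's inequality, \eqref{lift} and $\mu_J\le\mu_1K^{-1/5}$ now give the two bounds. Finally, $\E\,r(x^J,\hat x^J)$ is a weighted average of the numbers $\E\,r(x^k,\hat x^k)$, so one of them is no larger, and the distance bound holds at every $k\ge K$.
\end{proof}

\section{Conclusions}

Written in the variable $v=(\A x-z)/\mu$ and shifted by $\mu\ell_h^2/2$, the function that defines the Moreau envelope is monotone in $\mu$. One test point then accounts for both the gradient step and the change of smoothing parameter. This yields the $\mathcal{O}(\epsilon^{-3})$ and $\mathcal{O}(\epsilon^{-5})$ theorems of Peng, Wu, Hu and Deng for their original algorithms, and for every Lipschitz continuous $h$.

\begin{thebibliography}{99}
\small

\bibitem{BR} A.~Beck and I.~Rosset, A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds, \emph{SIAM J. Optim.} 33 (2023), 1473--1493.

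\bibitem{BW} A.~B\"ohm and S.~J. Wright, Variable smoothing for weakly convex composite functions, \emph{J. Optim. Theory Appl.} 188 (2021), 628--649. arXiv:2003.07612.

\bibitem{BH} R.~I. Bo\c{t} and C.~Hendrich, A variable smoothing algorithm for solving convex optimization problems, arXiv:1207.3254.

\bibitem{BAC} N.~Boumal, P.-A. Absil and C.~Cartis, Global rates of convergence for nonconvex optimization on manifolds, \emph{IMA J. Numer. Anal.} 39 (2019), 1--33.

\bibitem{DPW} K.~Deng, Z.~Peng and W.~Wu, Single-loop $\mathcal{O}(\epsilon^{-3})$ stochastic smoothing algorithms for nonsmooth Riemannian optimization, arXiv:2505.09485.

\bibitem{Evans} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{GL} S.~Ghadimi and G.~Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, \emph{SIAM J. Optim.} 23 (2013), 2341--2368.

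\bibitem{KY} K.~Kume and I.~Yamada, A variable smoothing for weakly convex composite minimization with manifold constraint via parametrization, arXiv:2412.04225.

\bibitem{LPT} T.~Liu, T.~K. Pong and A.~Takeda, A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems, \emph{Math. Program.} 176 (2019), 339--367.

\bibitem{OAS} F.~Orabona, A.~Argyriou and N.~Srebro, PRISMA: PRoximal Iterative SMoothing Algorithm, arXiv:1206.2372.

\bibitem{PWHD} Z.~Peng, W.~Wu, J.~Hu and K.~Deng, Riemannian smoothing gradient type algorithms for nonsmooth optimization problem on compact Riemannian submanifold embedded in Euclidean space, \emph{Appl. Math. Optim.} 88 (2023), article 85. arXiv:2212.03526. Statement numbers refer to the arXiv version.

\bibitem{SDH} W.~Si, Z.~Deng and W.~Huang, A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity, arXiv:2612.03301.

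\bibitem{SMW} A.~Silveti-Falls, C.~Molinari and Z.~Woodstock, Frank--Wolfe with Moreau envelope smoothing for nonsmooth nonconvex problems, arXiv:2606.00853.

\bibitem{XLP} J.~Xu, G.~Li and T.~K. Pong, Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.

\bibitem{ZMPT} H.~Zhang, N.~Marumo, T.~K. Pong and A.~Takeda, Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond, arXiv:2512.24059.

\end{thebibliography}

\end{document}
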